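# A Short Proof of the Switch-Code Redundancy Bound in Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The switch-code of Van Erven, De Rooij and Grünwald combines a list of predictors by averaging over the sample sizes at which each hands over to the next. Their main theorem bounds its expected redundancy in histogram density estimation by $O(n^{1/3}\log\log n)$. We give a short proof that relies on no earlier redundancy bound. It follows a single schedule, in which the number of bins doubles from time to time and nearly all switch-points equal one constant. For the same code and the same priors, this gives the stronger bound $O(n^{1/3})$, with an explicit constant.

## 1 Introduction

A predictor $P$ assigns a density $P(x_t\mid x^{t-1})$ to the next outcome, given the past outcomes $x^{t-1}=(x_1,\dots,x_{t-1})$. Its codelength for $x^n$ is $-\log P(x^n)$, where $P(x^n)=\prod_{t=1}^nP(x_t\mid x^{t-1})$. Coarse histograms tend to predict well on small samples and fine ones on large samples, so it pays to change predictors along the way. Throughout, logarithms are natural and $\mathbb N=\{0,1,2,\dots\}$.

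**The Switch-Code** Van Erven, De Rooij and Grünwald [6] combine predictors $P_1,\dots,P_k$ as follows. Take any vector of switch-points $\mathbf s=(s_1,\dots,s_{k-1})\in\mathbb N^{k-1}$, not necessarily increasing, and put $s_0=0$ and $s_k=\infty$. Outcome $x_t$ is predicted by $P_j$ for the least $j\ge1$ with $s_{j-1}\le t-1<s_j$. The least $j$ that satisfies the second inequality also satisfies the first, so this index is

$$
j_t(\mathbf s)=\min\{j\ge 1: s_j\ge t\}. \tag{1}
$$

Given a mass function $w$ on $\mathbb N$, the switch-code is the mixture

$$
P_{\rm sw}(x^n)=\sum_{\mathbf s\in\mathbb N^{k-1}}\ \prod_{j=1}^{k-1}w(s_j)\ \prod_{t=1}^nP_{j_t(\mathbf s)}(x_t\mid x^{t-1}). \tag{2}
$$

Theorem 5 of [6] concerns the case where $P_m$ is the histogram with $m$ bins, $k\ge\lceil n^{1/3}\rceil$, and

$$
\log 1/w(s)=\log(s+1)+O(\log\log s). \tag{3}
$$

It states that the expected redundancy per outcome is at most $C_fn^{-2/3}\log\log n$, for every density $f$ on $[0,1]$ that is bounded away from zero and infinity and has a bounded derivative.

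**The Central Idea** Outcome $t$ should be predicted with about $t^{1/3}$ bins. The argument outlined in [6] therefore places every $s_j$ near $j^3$, and pays $O(\log\log n)$ for each of about $n^{1/3}$ switch-points. But the number of bins only has to be right up to a constant factor, so the predictors $P_1,P_2,P_4,P_8,\dots$ suffice. By (1), any other predictor can be *skipped at constant cost*, by setting its switch-point equal to $s_1$. Only logarithmically many switch-points then need to be large.

Section 2 turns this into a bound for arbitrary predictors. Section 3 bounds the risk of one histogram prediction and sums over the outcomes. Section 4 compares the proof with earlier work.

## 2 Redundancy Relative to a Doubling Schedule

All we need from the prior is that, for some integer $a\ge1$ and some $b>0$,

$$
w(i^3)\ge e^{-bi}\qquad\text{for all integers } i\ge a. \tag{4}
$$

Under (3) we have $\log 1/w(i^3)=O(\log i)$, so (4) holds with $b=1$ and $a$ large enough. The constant $a$ is there only because (3) allows $w$ to vanish at finitely many points.

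**Proposition 1.** *Let $P_1,\dots,P_k$ be any predictors, let $w$ satisfy (4), and let $1\le n\le k^3$. There are indices $m_1,\dots,m_n\in\{1,\dots,k\}$ with $t^{1/3}/a\le m_t\le 2t^{1/3}$ such that, for all $x^n$,*

$$
P_{\rm sw}(x^n)\ \ge\ e^{-6ab\,n^{1/3}}\prod_{t=1}^nP_{m_t}(x_t\mid x^{t-1}). \tag{5}
$$

*Proof.* Let $r_j=j$ if $j\in\{1,2,4,\dots\}$, and $r_j=1$ otherwise. In (2), keep only the vectors $\mathbf s$ with

$$
s_j=(ar_j)^3\qquad\text{for all } 1\le j<K:=\min\{k,\,2n^{1/3}\}.
$$

The powers of two below $K$ sum to at most $2K$, so $\sum_{j<K}r_j\le3K\le6n^{1/3}$. The unconstrained coordinates sum out, so by (4) the kept vectors have total prior mass

$$
\prod_{j<K}w\big((ar_j)^3\big)\ge e^{-6ab\,n^{1/3}}.
$$

For $t\le n$, let $q$ be the least element of $\{1,2,4,\dots\}$ with $(aq)^3\ge t$, and put $m_t=\min\{q,k\}$. The bounds on $m_t$ follow from $t^{1/3}/a\le q<2t^{1/3}$ and $k\ge t^{1/3}$.

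It remains to check that $j_t(\mathbf s)=m_t$ for every kept $\mathbf s$. If $j<m_t$, then $j<K$ and $r_j$ is a power of two below $q$, so $s_j<t$. On the other hand $s_{m_t}\ge t$, because either $m_t=k$ and $s_k=\infty$, or $m_t=q<K$ and $s_q=(aq)^3$. □

## 3 Histogram Density Estimation

As in [4, 6], let $\mathcal T$ be the set of densities $f$ on $[0,1]$ with $c_0\le f\le c_1$ and $|f'|\le c_f$. Here $0<c_0<1<c_1$ are fixed and $c_f$ may depend on $f$. The outcomes $X_1,X_2,\dots$ are independent with density $f$, and $f(x^n)=\prod_{t=1}^n f(x_t)$. The histogram predictor with $m$ bins of width $1/m$ is

$$
P_m(x_t\mid x^{t-1})=m\cdot\frac{\nu+1}{t-1+m}, \tag{6}
$$

where $\nu$ counts the outcomes in $x^{t-1}$ that share a bin with $x_t$. The following bound is standard (see Section 4), and we prove it in full.

**Lemma 2 (Risk of One Prediction).** *For all $f\in\mathcal T$ and all integers $m,t\ge1$,*

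$$
E\left[\log\frac{f(X_t)}{P_m(X_t\mid X^{t-1})}\right]\le\frac{c_f^2}{c_0m^2}+\frac{m-1}{t}. \tag{7}
$$

*Proof.* Let $p_i$ be the probability of bin $i$, and let $\bar f$ be the density that equals $mp_i$ on that bin. Let $N_i$ count the outcomes among $X_1,\dots,X_t$ in bin $i$, and let $I$ be the bin of $X_t$. Since $N_I=\nu+1$, the ratio in (7) equals $UV$, where

$$
U=\frac{f(X_t)}{\bar f(X_t)},\qquad V=(t-1+m)\frac{p_I}{N_I}.
$$

We use $\log UV\le(U-1)+(V-1)$. On each bin $\bar f$ is the average of $f$, so $\bar f\ge c_0$ and $|f-\bar f|\le c_f/m$. As $f$ and $\bar f$ both integrate to one,

$$
E[U]-1=\int_0^1\frac{f^2}{\bar f}-1=\int_0^1\frac{(f-\bar f)^2}{\bar f}\le\frac{c_f^2}{c_0m^2}.
$$

Given the counts, $X_t$ lies in bin $i$ with probability $N_i/t$, by symmetry among the $t$ outcomes. Hence

$$
E\left[\frac{p_I}{N_I}\,\middle|\,N_1,\dots,N_m\right]=\sum_{i:N_i>0}\frac{N_i}{t}\cdot\frac{p_i}{N_i}\le\frac1t,
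$$

which gives $E[V]-1\le(m-1)/t$. □

**Theorem 3 (Expected Redundancy).** *Let $w$ satisfy (4), as it does whenever (3) holds. For any $n\ge1$ and $k\ge\lceil n^{1/3}\rceil$, let $P_{\rm sw}$ be the switch-code (2) for the histograms $P_1,\dots,P_k$. Then every $f\in\mathcal T$ satisfies*

$$
\frac1n\,E\left[\log\frac{f(X^n)}{P_{\rm sw}(X^n)}\right]\le\left(6ab+6+\frac{3a^2c_f^2}{c_0}\right)n^{-2/3}. \tag{8}
$$

*Proof.* The indices $m_t$ of Proposition 1 do not depend on the data, so Lemma 2 applies to each of them. Thus

$$
\begin{aligned}
E\left[\log\frac{f(X^n)}{P_{\rm sw}(X^n)}\right]
&\le 6ab\,n^{1/3}+\sum_{t=1}^n\left(\frac{c_f^2}{c_0m_t^2}+\frac{m_t}{t}\right)\\
&\le 6ab\,n^{1/3}+\left(\frac{a^2c_f^2}{c_0}+2\right)\sum_{t=1}^nt^{-2/3}.
\end{aligned}
$$

The last sum is at most $\int_0^n u^{-2/3}\,du=3n^{1/3}$. □

The constant in (8) depends on neither $n$ nor $k$. The factor $\log\log n$ is positive exactly when $n\ge3$, and is then at least $\log\log3$. So (8) implies Theorem 5 of [6], and shows that this factor can be dropped.

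Besides the universal prior on the integers suggested in [6], Theorem 3 covers priors that violate (3), such as $w(s)=1/((s+1)(s+2))$.

## 4 Discussion

**Related Work** Rissanen, Speed and Yu [4] showed that a prescribed schedule of $\lceil t^{1/3}\rceil$ bins has expected redundancy $O(n^{1/3})$. This order is minimax optimal [4, 8].

The proof outline in [6] has three ingredients. It imports the theorem of [4], in an extended form that is asserted there without proof. It uses two lemmas to show that all vectors with $j^3\le s_j\le2j^3$ fall under this extension. Finally, it encodes the switch-points to limited precision. The present proof needs none of these steps. It analyses one schedule, whose prior mass is bounded by multiplying point masses of $w$.

Giving up the constraint $s_j\ge j^3$ is also what permits the better rate. The vectors that obey it for all $j<K$ have prior mass at most $\prod_{j<K}\sum_{s\ge j^3}w(s)$. The factors tend to zero, so the cost of restricting to such vectors grows faster than linearly in $K$, whatever $w$ is. That out-of-order switch-points act like their running maxima was already noted in [6, Lemma 4], as a way to tolerate inversions. Here nearly all switch-points are put out of order on purpose.

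The closest later result is due to Van Erven, Grünwald and De Rooij [7, Theorem 4]. They obtain the minimax rate for histograms with a different code, the switch distribution, whose prior is on finite lists of switch-times and predictors. Such a list simply omits the predictors it does not use, whereas (2) charges for a switch-point of every predictor it passes. Their theorem therefore does not cover the code (2). The idea of switching at geometrically spaced sample sizes belongs to that line of work (see also [5]). What we add is that constant switch-points make this idea affordable under the original product prior. We know of no earlier complete proof for that prior, with or without the factor $\log\log n$.

No novelty is claimed for Lemma 2. Splitting the risk of a smoothed histogram into approximation and estimation error is classical; see Barron, Györfi and Van der Meulen [1]. The bound on the estimation error of the add-one rule can be found in Catoni [2]. Mourtada and Gaïffas [3, Proposition 1] derive it from exchangeability, as we do.

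**Future Work** Doubling matches the best number of bins only up to a constant factor, and we have not tried to optimise the constant in (8). The argument does not decide whether the switch-code attains the leading constant of the best schedule for a given $f$.
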